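# Sparse recovery with truncated Legendre circulant matrices for almost all large primes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial circulant matrices of Legendre symbols are binary and fast to apply, and in compressed sensing (CS) experiments they behave like random matrices. Their known uniform guarantees, however, do not go beyond the square root of the number of measurements. We study the first $m$ rows and first $n$ columns of the Legendre circulant matrix modulo $p$, where $n$ is large and $n^{0.53}\le m\le n$. For all but a fraction $1/n$ of the primes up to $P$, we prove that $\ell_1$ minimization recovers every signal of sparsity $m^{1-\varepsilon}$, stably and robustly, if $P\ge e^{3n}$. If $P\ge\exp(m^\beta)$ with $0<\beta\le1$, it does so up to sparsity $m^{1/2+\beta/4-\varepsilon}$. For the $m\times N$ Legendre matrix in a conjecture of Bandeira, Fickus, Mixon and Moreira, we show that $k\log^{O(1)}N$ measurements suffice for almost all exponentially large primes, once a fixed set of $o(N)$ columns is removed. We also obtain error bounds for $\Sigma\Delta$ quantization. The results give lower isometry bounds only, and they do not cover $n=p$.

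*Index Terms:* compressed sensing, Legendre symbol, circulant matrices, square-root barrier, random multiplicative functions.

## I. Introduction

In this paper, we show that for most large primes the Legendre symbol gives CS matrices with a nearly linear number of measurements. No random shift, random signs or random choice of rows is used.

In 2019, Arian and Yılmaz [1] proposed measuring signals with the first $m$ rows of the circulant matrix with entries $\big(\frac{j-i}{p}\big)$. For $m=\lceil p^{3/4}\rceil$, they bounded its coherence and obtained recovery up to sparsity of order $m^{1/3}/\log p$. Their experiments suggest much more. For example, the first 300 columns of their $178\times997$ matrix perform about as well as a Bernoulli matrix. Earlier, Bandeira et al. [4] proved the restricted isometry property (RIP), at nearly optimal sparsity, for a matrix of consecutive Legendre symbols with a *random starting point*. They conjectured that the starting point can be fixed at zero.

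Other constructions do pass the square-root barrier. Bourgain et al. [8] gave explicit RIP matrices of order slightly above $\sqrt m$, and Kümmerle and Mixon [15] reached $m^{2/3-o(1)}$ in 2026. Explicit expanders give nearly linear sparsity, with error bounds in $\ell_1$ [6]. To our knowledge, the unconditional uniform guarantees for the unshifted Legendre matrices of [1, 4] have all come from coherence, which cannot pass the barrier.

We keep the first $n$ columns of the matrix of [1], with $n^{0.53}\le m\le n$. For almost all primes of size at least $e^{3n}$, we reach sparsity $m^{1-\varepsilon}$, with an error bound of the form that RIP would give. The square-root barrier is already passed for almost all primes of size $\exp(m^\beta)$, for any fixed $\beta>0$. We do not name a good prime, and $p$ must be much larger than $n$.

The difficulty is that varying $p$ does not make the entries independent, because they are multiplicative. Many entries are determined by the symbols of a few small primes, and these carry too little randomness for a union bound over supports. We therefore do not try to prove RIP for that part of the matrix. Instead, we test the measurements against a second matrix, which keeps only the entries indexed by small multiples of large primes. Results on primes in short intervals supply enough such entries.

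Several of our tools are borrowed. Conditioning on small primes is standard for random multiplicative functions; see Harper [13]. Decoupling by random subsets goes back to Bourgain and Tzafriri [9]. Our chaining follows Rudelson and Vershynin [19] and Krahmer et al. [14]. The usefulness of lower bounds without RIP is emphasized in [16], and passing from small to larger sparsity by sampling appears in [11].

Throughout, $C,c>0$ are absolute constants that may change from line to line, $n$ is sufficiently large, and $L=\lceil\log_2n\rceil$. The norm $\|\cdot\|$ of a matrix is its operator norm.

## II. Legendre sequences with a varying prime

The matrix in the conjecture of Bandeira et al. is
$$\Psi_{ij}=\frac1{\sqrt m}\Big(\frac{m(j-1)+i}{p}\Big),\qquad 1\le i\le m,\quad 1\le j\le N. \tag{1}$$
Conjecture 3.3 of [4] asserts RIP in the optimal regime for *every* prime above a threshold of size $2^{\mathrm{poly}(N)}$.

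In this form the conjecture fails for an elementary reason. Put $Q=4\prod_{q\le n}q$, where $q$ runs over primes. If $p\equiv1\pmod Q$, quadratic reciprocity gives $\big(\frac ap\big)=1$ for $0<|a|\le n$. For $n\ge mN$, all columns of $\Psi$ then coincide. The same happens to the matrix studied below. These primes have positive density, so some exceptional primes must be allowed.

For $p>n$ and $|a|<n$, let $f_p(a)=\big(\frac ap\big)$, except that $f_p(0)=1$, as in [1]. We compare $f_p$ with a random function $f$. Its values at $-1$ and at the primes are independent uniform signs, it is completely multiplicative on the nonzero integers, and $f(0)=1$.

All random variables of $f$ considered below depend only on the values $f(a)$ with $|a|<n$. Such a variable has *degree at most $g$* if it is a polynomial of degree at most $g$ in these values.

**Lemma 1.** *Let $F(f)\ge0$ for every realization of $f$. Suppose that $P\ge e^{3n}$, or that $F$ has degree at most $g$, where $g\ge1$ and $P\ge n^{2g}$. Then*
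$$\sum_{n<p\le P}F(f_p)\le27\,n\,\pi(P)\,\mathbb EF .$$

*Proof.* For a squarefree integer $b\ne1$ of either sign, the Jacobi symbol $u\mapsto\big(\frac bu\big)$ on odd positive $u$ defines a nonprincipal character modulo $4|b|$. Hence $f_p$ depends only on $p\bmod Q$, and a uniform reduced residue class gives the distribution of $f$.

If $P\ge e^{3n}$, then $P\ge Q^2$, since $Q\le4^{n+1}$. By the Brun–Titchmarsh inequality [18], each reduced class contains at most
$$\frac{2P}{\varphi(Q)\log(P/Q)}\le\frac{4\pi(P)}{\varphi(Q)}$$
primes up to $P$. This settles the first case.

Otherwise, write $F=\sum_bc_bf(b)$ over squarefree $b$ with $|b|\le n^g$. Positivity gives $|c_b|\le c_1=\mathbb EF$. This expression is multilinear in the underlying signs, so it stays nonnegative when they take values in $[-1,1]$. Therefore
$$\sum_{n<p\le P}F(f_p)\le\sum_{\substack{u\le P\\u\text{ odd}}}\sum_bc_b\Big(\frac bu\Big)\le(P+8n^{2g})\,\mathbb EF\le9P\,\mathbb EF .$$
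Since we may assume $P<e^{3n}$, we have $P\le\pi(P)\log P\le3n\,\pi(P)$. ∎

We call an event *rare* if its probability is at most $n^{-10}$. It is *rare in degree $g$* if its indicator is bounded above by a function $F$ of degree at most $g$ with $\mathbb EF\le n^{-10}$.

## III. Circulant matrices and a one-sided recovery condition

**Definition 1.** For $m\le n<p$, the *truncated Legendre circulant matrix* is
$$\Phi=\Phi_{p,m,n}=\frac1{\sqrt m}\big(f_p(j-i)\big)_{1\le i\le m,\ 1\le j\le n}.$$
Its $j$th column reads $f_p$ on the *window* $W_j=\{j-m,\dots,j-1\}$.

With independent signs in place of $f_p$, such a matrix has RIP once $m\gtrsim k\log^2k\log^2n$ [14]. We use a weaker condition, the robust width property of Cahill and Mixon [10].

**Property (W).** A matrix $\Phi$ has Property (W) of order $k$ with constant $\tau$ if
$$\|h\|_1\le4\sqrt k\,\|h\|_2\quad\Longrightarrow\quad\|h\|_2\le\tau\|\Phi h\|_2 .$$

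This property passes to smaller orders. For an integer $k$, let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the $k$-sparse vectors. If $\|\hat x\|_1\le\|x\|_1$, then $h=\hat x-x$ satisfies $\|h\|_1\le2\sqrt k\|h\|_2+2\sigma_k(x)$. Thus (W) gives
$$\|\hat x-x\|_2\le\max\Big\{\frac{\sigma_k(x)}{\sqrt k},\ \tau\|\Phi(\hat x-x)\|_2\Big\}. \tag{2}$$
In particular, basis pursuit recovers all $k$-sparse vectors. With noise of norm at most $\zeta$, basis pursuit denoising has error at most $\sigma_k(x)/\sqrt k+2\tau\zeta$.

We next record the form of Maurey's sampling argument that we need. Fix a set of columns $\mathcal C\subseteq\{1,\dots,n\}$. Let $\mathcal A_\nu$ be the set of averages of $\nu$ vectors $\pm e_j$ with $j\in\mathcal C$, so that $|\mathcal A_\nu|\le n^{2\nu}$.

For $x\in\mathbb R^{\mathcal C}$ with $\|x\|_1\le1$, let $X_\nu\in\mathcal A_\nu$ be the average of $\nu$ independent such vectors, each with mean $x$. For every matrix $V$,
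$$\mathbb EX_\nu=x,\qquad\mathbb E\|VX_\nu\|_2^2\le\|Vx\|_2^2+\frac1\nu\max_{j\in\mathcal C}\|Ve_j\|_2^2 . \tag{3}$$

**Lemma 2.** *Let $G_j$, $j\in\mathcal C$, be matrices of a common size $n_1\times n_2$, with $n_1+n_2\le3n$ and $\|G_j\|\le1$. Put $G_d=\sum_jd_jG_j$, and let $t\le n$ be a power of two. There are sets $\mathcal D_\nu\subset\mathbb R^{\mathcal C}$, for $\nu=1,2,4,\dots,t$, such that*
$$|\mathcal D_\nu|\le n^{7\nu},\qquad\|d\|_1\le2\ \text{ and }\ \|G_d\|\le C\sqrt{L/\nu}\quad(d\in\mathcal D_\nu).$$
*Moreover, each $z\in\mathcal A_t$ can be written as $\sum_\nu d_\nu$, with $d_\nu\in\mathcal D_\nu$ and $\|d_\nu\|_2\le2\|z\|_2$.*

*Proof.* A sum of $\nu$ fixed $n_1\times n_2$ matrices of norm at most one, with independent random signs, has expected norm at most $\sqrt{2\nu\log(n_1+n_2)}$ [22, Theorem 4.1.1]. By sampling and symmetrization, each $z\in\mathcal A_t$ therefore has an approximant $a_\nu(z)\in\mathcal A_\nu$ with $\|G_{z-a_\nu(z)}\|\le C\sqrt{L/\nu}$. We take $a_t(z)=z$.

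Among the vectors of $\mathcal A_t$ with given values of $\|z\|_2$ and $a_\nu(z)$, choose one representative, and call it $z_\nu$. Then $z_t=z$ and $\|G_{z-z_\nu}\|\le C\sqrt{L/\nu}$. Put $d_1=z_1$ and $d_\nu=z_\nu-z_{\nu/2}$ for $\nu\ge2$.

Since $t^2\|z\|_2^2$ is an integer in $[0,t^2]$, there are at most $(t^2+1)n^{4\nu}\le n^{7\nu}$ possibilities for $d_\nu$. The other assertions follow from the triangle inequality. ∎

## IV. Nearly linear sparsity for almost all primes

**Theorem 1.** *Let $0<\varepsilon\le\beta\le1$ and $n\ge n_0(\varepsilon)$. In each of the following two cases, all but at most $\pi(P)/n$ primes $p\le P$ have this property: for every $m$ with $n^{0.53}\le m\le n$, the matrix $\Phi_{p,m,n}$ satisfies (W) of order $k$ with $\tau=C/\sqrt\varepsilon$.*

- *(a) $P\ge e^{3n}$ and $k=m^{1-\varepsilon}$.*
- *(b) $k=m^{1/2+\beta/4-\varepsilon}$, where $m$ is further restricted by $P\ge\exp(m^\beta)$.*

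For the shape $m=\lceil n^{3/4}\rceil$ used in [1], part (a) replaces the exponent $1/3$ by $1-\varepsilon$, at the price of a much larger prime. No exponent above one is possible.

**Theorem 2.** *There are absolute constants $C,\delta_0>0$ such that the following holds whenever $k\ge1$, $N\ge2$ and $N\ge m\ge Ck\log^{22}N$. There is an explicit set $J$, independent of $p$, that contains all but at most $CN/\log^{\delta_0}N$ of the columns of (1). If $P\ge e^{4mN}$, then for all but at most $\pi(P)/N$ primes $p\le P$, the submatrix $\Psi_J$ satisfies (W) of order $k$ with $\tau=C\log^{3/2}N$.*

**Remark 1.** Theorem 2 places no further relation between $m$ and $N$, so $m$ may be a power of $\log N$. Neither theorem gives an upper RIP bound. We leave open whether that bound holds at these sparsity levels for almost all primes. We also leave open the case $n=p$.

Both theorems follow from one criterion. Fix an integer $H\ge1$ with $4H^2\le m$, and put $y=m/(4H)$, so that $H\le y$. A prime is *large* if it exceeds $y$. Our *test set* is
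$$\mathcal T=\{hq:\ 1\le|h|\le H,\ q\text{ a large prime}\}.$$
Each $a\in\mathcal T$ has exactly one such representation, and we write $q(a)$ for its large prime.

**Theorem 3.** *Fix $\eta>0$, and let $n\ge n_0(\eta)$ and $m\le n$. Let $t$ be a power of two with $Ht\le m$. Suppose that $|W_j\cap\mathcal T|\ge\gamma m>0$ for every $j\in\mathcal C$, and assume one of the following:*

- *(i) $P\ge e^{3n}$, and $\Gamma=n^\eta$;*
- *(ii) $P\ge e^{3n}$, the windows $W_j$ with $j\in\mathcal C$ are disjoint, and $\Gamma=L^4$;*
- *(iii) $t\le\sqrt m$, $\log P\ge200t^2L^2$, and $\Gamma=n^\eta$.*

*Suppose also that, for a sufficiently small absolute constant $c_0$,*
$$L^3\,\Gamma\sqrt H\Big(\sqrt k+\frac k{\sqrt t}\Big)\le c_0\,\gamma\sqrt m. \tag{4}$$
*Then for all but at most $n^{-3}\pi(P)$ primes $p\le P$, the column submatrix $\Phi_{\mathcal C}$ satisfies (W) of order $k$ with $\tau=2/\sqrt\gamma$.*

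We prove Theorem 3 in Section V. To apply it, we use two results on short intervals.

**Theorem A** (Baker, Harman and Pintz [3]). *For all sufficiently large $u$, the interval $(u,u+u^{0.525}]$ contains at least $c\,u^{0.525}/\log u$ primes.*

**Theorem B** (Matomäki and Teräväinen [17, Theorem 1.1]). *There is $\delta_0>0$ such that, for all but $O(X/\log^{\delta_0}X)$ integers $u\in[2,X]$, the interval $(u,u+\log^{2.1}u]$ contains a product of two primes $p_1p_2$ with $p_1\le\log^{1.1}u$.*

*Proof of Theorem 1.* Take $\eta=\varepsilon/200$, $H=\lfloor n^\eta\rfloor$ and $\mathcal C=\{1,\dots,n\}$.

For every $j$, either $W_j$ or $-W_j$ contains all integers of an interval $(X,X+m/5]\subseteq(m/4,n]$. For $1\le h\le H$, dividing this interval by $h$ gives an interval inside $(y,n/h]$. Its length is $m/(5h)\ge2(n/h)^{0.525}$. We can cover at least half of it by disjoint intervals from Theorem A, so it contains at least $cm/(h\log n)$ large primes. Summing over $h$ gives
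$$|W_j\cap\mathcal T|\ge cm\,\frac{\log(H+1)}{\log n}\ge c\eta m .$$
Thus we may take $\gamma=c\eta$. Since $n\le m^2$, we also have $n^\eta\sqrt H\le m^{3\eta}$.

For (a), use case (i), with $t$ the largest power of two not exceeding $m/H$. Then $k\le t$, so the left side of (4) is at most $2L^3m^{1/2+3\eta-\varepsilon/2}=o(\sqrt m)$.

For (b), use case (iii), with $t$ the largest power of two not exceeding $m^{\beta/2-\eta}$. Then $200t^2L^2\le m^\beta$, and the left side of (4) is at most
$$CL^3m^{3\eta}\big(m^{3/8}+m^{1/2-\varepsilon+\eta/2}\big)=o(\sqrt m).$$

In both cases, a union bound over $m$ finishes the proof. ∎

*Proof of Theorem 2.* Put $n=mN+1$. After reversing the rows, column $j$ of $\Psi$ is column $mj+1$ of $\Phi_{p,m,n}$. The corresponding windows are disjoint. Take $H=L^2$ and $\gamma=L^{-3}$, and define
$$J=\{j\le N:\ |W_{mj+1}\cap\mathcal T|\ge\gamma m\}.$$

Let $j\ge2$. Suppose that at most $m/4$ integers in $[m(j-1),\,m(j-1)+m/2)$ are exceptional in Theorem B. Then at least $m/4$ of them produce a number $p_1p_2\in W_{mj+1}$. Here $p_1\le H$ and $p_2>m/H>y$, so $p_1p_2\in\mathcal T$. Each such number is produced at most $\log^{2.1}n$ times, and hence $j\in J$.

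It follows that $J$ omits at most $1+Cn/(m\log^{\delta_0}n)\le CN/\log^{\delta_0}N$ columns.

Now apply case (ii), with $t$ the largest power of two not exceeding $m/H$. The hypothesis $m\ge Ck\log^{22}N$ gives both $k\le t$ and (4). ∎

## V. Testing the measurements at large primes

This section proves Theorem 3. Vectors $x$, $z$ and $d$ are supported on $\mathcal C$, and we write
$$\|x\|_*=\|x\|_2+\frac{\|x\|_1}{\sqrt t}.$$

For a deterministic real weight $v$ on $\mathbb Z$, let
$$A[v]=\big(v(j-i)f(j-i)\big)_{1\le i\le m,\ j\in\mathcal C}.$$
Thus $A[1]=\sqrt m\,\Phi_{\mathcal C}$ when $f=f_p$. The test matrix is $B=A[1_{\mathcal T}]$, and we put $\lambda_j=|W_j\cap\mathcal T|$. The letter $w$ always denotes one of the two weights $1$ and $1_{\mathcal T}$.

Let $\kappa(a)$ be the set of large primes that divide $a$ to an odd power, with $\kappa(0)=\emptyset$. Then $|\kappa(a)|\le L$ for $|a|<n$.

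A large prime divides at most $m/y+1\le5H$ elements of a window. If it divides both $j-i$ and $j'-i$, it divides $j-j'$. Hence
$$\#\{i\le m:\ \kappa(j-i)\cap\kappa(j'-i)\ne\emptyset\}\le5HL\qquad(j\ne j'). \tag{5}$$

### i. Separating the primes

Let $R$ contain each large prime below $n$ independently with probability $\rho=1/(2L)$. Define
$$w_R(a)=w(a)\,(1-\rho)^{-|\kappa(a)|}\,1_{\kappa(a)\cap R=\emptyset},\qquad V_R=A[w_R].$$
Since $(1-\rho)^L\ge1/2$, we have $0\le w_R\le2$ and $|w_R-w|\le1$.

Let $B_R$ keep those entries of $B$ for which $q(j-i)\in R$. Then $B_R$ is linear in the signs $(f(q))_{q\in R}$, while $V_R$ does not depend on them.

For $a\in\mathcal T$, we have
$$\mathbb E_R\big[1_{q(a)\in R}\,w_R(a')\big]=\rho\,w(a')\,1_{q(a)\notin\kappa(a')}.$$
Expand $\langle Bx,A[w]x\rangle$ as a sum over $i,j,j'$. Among the terms with $q(j-i)\in\kappa(j'-i)$, those with $j=j'$ sum to $\sum_j\lambda_jx_j^2$, and the others are bounded by (5). The remaining terms are given by the identity above. Therefore, for every realization of $f$,
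$$\Big|\langle Bx,A[w]x\rangle-\sum_j\lambda_jx_j^2\Big|\le2L\,\mathbb E_R|\langle B_Rx,V_Rx\rangle|+5HL\|x\|_1^2 . \tag{6}$$

### ii. Three estimates for the random model

For $u\in\mathbb R^m$, define
$$(d\star u)(a)=\sum_{j-i=a}d_ju_i .$$
Each map $u\mapsto e_j\star u$ is an isometry. Let $\mathcal D_\nu$ be the sets that Lemma 2 gives for these maps. They do not depend on $f$, and
$$\|d\star u\|_2\le C\sqrt{L/\nu}\,\|u\|_2\qquad(d\in\mathcal D_\nu). \tag{7}$$

The first estimate is a conditional tail bound. We prove it with a polynomial of low degree, which is what allows the smaller primes in Theorem 1(b).

**Lemma 3.** *Fix $R$ and $w$. Outside an event that is rare in degree $100t^2L$, for all $\nu=1,2,4,\dots,t$, all $d\in\mathcal D_\nu$ and all $z\in\mathcal A_\nu$,*
$$\langle B_Rd,V_Rz\rangle^2\le CH\nu L\Big(\|d\star V_Rz\|_2^2+\frac m{t^2}\Big). \tag{8}$$

*Proof.* Fix $\nu,d,z$, and put
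$$Z=\langle B_Rd,V_Rz\rangle,\qquad Y=\|d\star V_Rz\|_2^2,\qquad r=25\nu L .$$
Since $\|d\|_1\le2$ and $\|V_Rz\|_2\le2\sqrt m$, we have $0\le Y\le Y_0:=16m$. Also,
$$Z=\sum_{q\in R}f(q)\,c_q,\qquad c_q=\sum_{1\le|h|\le H}f(h)\,(d\star V_Rz)(hq).$$
Neither $Y$ nor the $c_q$ depend on $(f(q))_{q\in R}$, and Cauchy–Schwarz gives $\sum_qc_q^2\le2HY$. By Khintchine's inequality, the mean of $Z^{2r}$ over these signs is at most $(2HrY)^r$.

For an integer $1\le K\le t$, write $Y=Y_0\sin^2\theta$ with $0\le\theta\le\pi/2$, and set
$$\phi_K(Y)=\Big(\frac{\sin K\theta}{K\sin\theta}\Big)^2 .$$
This is a polynomial in $Y$ of degree $K-1$, and $0\le Y\phi_K(Y)\le Y_0/K^2$. If $Y\le Y_0/K^2$, then $K\theta\le\pi/2$, and so $\phi_K(Y)\ge4/\pi^2>1/3$.

Consequently, the nonnegative function
$$F_K=\Big(\frac{3\phi_K(Y)\,Z^2}{12HrY_0/K^2}\Big)^r$$
is at least one on the event
$$Y\le Y_0/K^2\quad\text{and}\quad Z^2>12HrY_0/K^2 . \tag{9}$$
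Its degree is at most $2r(K+1)\le100t^2L$. The conditional moment bound gives $\mathbb EF_K\le2^{-r}\le n^{-25\nu}$.

The sum of these functions over all $\nu,d,z,K$ has mean at most $\sum_\nu t\,n^{9\nu-25\nu}\le n^{-10}$. So the union of the events (9) is rare in the required degree.

Outside this union, choose the largest $K\le t$ with $Y\le Y_0/K^2$. Then $Y_0/K^2\le\max\{4Y,Y_0/t^2\}$, and (8) follows. ∎

The next lemma is the only place where we use the randomness of the small primes. For an initial interval of integers, a sharper bound for the exponential sums in its proof is due to Benatar, Nishry and Rodgers [5].

**Lemma 4.** *Let $|v|\le2$. Outside an event that is rare in degree $4\lceil20/\eta\rceil$, the columns $u_j$ of $A[v]$ satisfy*
$$\|d\star u_j\|_2\le n^\eta\sqrt m\,\|d\|_2\ \text{ for all }d,\qquad|\langle u_j,u_{j'}\rangle|\le n^\eta\sqrt m\ \text{ for }j\ne j'.$$

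*Proof.* Let $F$ be one of the following at most $3n^3$ random variables:

- the real or imaginary part of $\sum_{s=1}^mu_j(s)e^{2\pi\mathrm is\theta}$, where $\theta\in n^{-2}\mathbb Z/\mathbb Z$;
- an inner product $\langle u_j,u_{j'}\rangle$ with $j\ne j'$.

We first show that $\mathbb EF^2\le mn^{o(1)}$. At most two terms of $F$ involve $f(0)$. Each other term is a bounded multiple of $f(b)$ for some squarefree $b$ with $|b|\le n^2$. These functions are orthonormal. If $N_b$ counts the terms belonging to $b$, then $\mathbb EF^2\le C(1+\sum_bN_b^2)$.

In the first case, $N_b$ counts the numbers $bs^2$ in a window. Thus $N_b\le1+\sqrt{m/|b|}$, and $N_b\le1$ if $|b|>m$. This gives $\sum_bN_b^2\le CmL$.

In the second case, put $h=j'-j$. Then $N_b$ counts the $a\in W_j$ with $a(a+h)=bs^2$ for some $s\ge1$. Equivalently,
$$(2a+h)^2-4bs^2=h^2 .$$
For nonzero integers $a_1,a_2,a_3$, the equation $a_1s_1^2+a_2s_2^2=a_3$ has $O_\epsilon((|a_1a_2a_3|X)^\epsilon)$ solutions with $1\le s_1,s_2\le X$, for every $\epsilon>0$ [23, Lemma 3.5]. Hence $N_b\le n^{o(1)}$ uniformly in $b$, and $\sum_bN_b^2\le mn^{o(1)}$.

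Now put $r=\lceil20/\eta\rceil$. Bonami's inequality [7] states that a multilinear polynomial of degree $g$ in independent signs satisfies $\mathbb EF^{2r}\le(2r-1)^{gr}(\mathbb EF^2)^r$. Each $b$ has $O(\log n/\log\log n)$ prime factors, so $\mathbb EF^{2r}\le m^rn^{o(1)}$.

It follows that $(2F/(n^\eta\sqrt m))^{2r}$ has mean at most $n^{-20}$. Its degree in the values of $f$ is at most $4r$. Summing over $F$, we see that every $|F|$ is at most $\frac12n^\eta\sqrt m$ outside an event that is rare in degree $4r$.

Between grid points, the exponential sums change by $O(m^2/n^2)=O(1)$. They are therefore bounded by $n^\eta\sqrt m$ for all $\theta$. Parseval's identity then gives the bound for $d\star u_j$. ∎

The third estimate is an upper isometry bound for the entries that involve a large prime.

**Lemma 5.** *Let $|v|\le1$, and suppose that $v(a)=0$ whenever $\kappa(a)=\emptyset$. Outside a rare event,*
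$$\|A[v]x\|_2\le CL^4\sqrt m\,\|x\|_*\qquad\text{for all }x .$$

*Proof.* A random set distributed like $R$ meets a given nonempty $\kappa(a)$ in exactly one element with probability at least $1/(4L)$. Since $n(1-1/(4L))^{8L^2}<1$, we can fix $8L^2$ sets such that each nonempty $\kappa(a)$ with $|a|<n$ meets one of them in exactly one element.

Partition the support of $v$ accordingly. It suffices to prove the bound with $L^2$ in place of $L^4$ for one piece, with failure probability at most $n^{-11}$. On this piece, $|\kappa(a)\cap S|=1$ for a fixed set $S$ of large primes below $n$.

Condition on all signs except $\xi=(f(q))_{q\in S}$. Then $A[v]x=G_x\xi$, where $G_x=\sum_jx_jG_j$. Each $G_j$ has entries of modulus at most one, with at most one nonzero entry in each row and at most $5H$ in each column. Together with (5), this gives
$$\|G_j\|\le\sqrt{5H},\qquad\|G_d\|_F^2\le m\|d\|_2^2+5HL\|d\|_1^2 .$$

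Apply Lemma 2 to the matrices $G_j/\sqrt{5H}$, and call the resulting sets $\mathcal D'_\nu$. For every fixed matrix $G$, we have [20, Theorem 2.1]
$$\Pr\big(\|G\xi\|_2>\|G\|_F+s\|G\|\big)\le2e^{-cs^2}.$$
Take $s=C\sqrt{\nu L}$ and use a union bound. With probability at least $1-n^{-11}$,
$$\|G_d\xi\|_2\le\sqrt m\,\|d\|_2+CL\sqrt H\qquad\text{for all }\nu\text{ and all }d\in\mathcal D'_\nu .$$

Summing over the at most $L+1$ levels, and using $H\le m/t$, we obtain
$$\|G_z\xi\|_2\le CL^2\sqrt m\,(\|z\|_2+t^{-1/2})\qquad(z\in\mathcal A_t).$$
For $\|x\|_1=1$, average this over $z=X_t$. By (3), $\mathbb E\|X_t\|_2\le\|x\|_*$, so $\|G_x\xi\|_2\le CL^2\sqrt m\,\|x\|_*$. The general case follows by scaling. ∎

### iii. Proof of Theorem 3

For a given $f$, call $R$ *good* if, for both weights $w$, inequality (8) holds and
$$\|d\star V_Re_j\|_2\le\Gamma\sqrt m\,\|d\|_2\qquad\text{for all }d\text{ and all }j\in\mathcal C, \tag{10}$$
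$$\|V_Rx\|_2\le\|A[w]x\|_2+C\Gamma\sqrt m\,\|x\|_*\qquad\text{for all }x. \tag{11}$$

**Step 1: for most primes, most $R$ are good.** Fix $R$. Lemma 3 handles (8) in every case. The other two conditions are obtained as follows.

- In case (i), (10) follows from Lemma 4. Inequality (11) follows from Lemma 5 with $v=w_R-w$, which vanishes where $\kappa(a)=\emptyset$.
- In case (ii), (11) follows in the same way. The vectors $e_j\star u$ have disjoint supports, so $\|d\star u\|_2=\|d\|_2\|u\|_2$, and (10) always holds.
- In case (iii), Lemma 4 gives (10). Since $t\le\sqrt m$, it also gives (11), because
$$\|V_Rx\|_2^2\le4m\|x\|_2^2+n^\eta\sqrt m\,\|x\|_1^2\le4n^\eta m\|x\|_*^2 .$$

Thus $R$ is good outside at most six rare events. In case (iii), all of them are rare in degree $100t^2L$, and $P\ge n^{200t^2L}$. So Lemma 1 applies in every case. It shows that a fixed $R$ fails to be good for at most $162n^{-9}\pi(P)$ primes in $(n,P]$.

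We average over $R$ and apply Markov's inequality. Discarding also the primes $p\le n$, we find that all but $n^{-3}\pi(P)$ primes $p\le P$ satisfy
$$\Pr\nolimits_R(R\text{ is not good for }f_p)\le n^{-2}.$$
Fix such a prime, and take $f=f_p$.

**Step 2: the bilinear form for a good $R$.** Let $\|x\|_1=1$ and $d\in\mathcal D_\nu$. Average (8) over $z=X_\nu$. Using (3), (7) and (10), we get
$$\begin{aligned}
\langle B_Rd,V_Rx\rangle^2&\le CH\nu L\Big(\|d\star V_Rx\|_2^2+\frac1\nu\max_j\|d\star V_Re_j\|_2^2+\frac m{t^2}\Big)\\
&\le CHL^2\Big(\|V_Rx\|_2^2+\Gamma^2m\|d\|_2^2+\frac mt\Big).
\end{aligned}$$
The level $\nu$ has cancelled. Summing along the decomposition of Lemma 2, we obtain for every $z\in\mathcal A_t$ that
$$|\langle B_Rz,V_Rx\rangle|\le CL^2\sqrt H\Big(\|V_Rx\|_2+\Gamma\sqrt m\,(\|z\|_2+t^{-1/2})\Big).$$
Average this over $z=X_t$, apply (11), and rescale. For all $x$, this gives
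$$|\langle B_Rx,V_Rx\rangle|\le CL^2\sqrt H\,\|x\|_1\big(\|A[w]x\|_2+\Gamma\sqrt m\,\|x\|_*\big).$$

**Step 3: the lower bound.** For the remaining sets $R$, we use $|\langle B_Rx,V_Rx\rangle|\le2m\|x\|_1^2$. They contribute at most $\|x\|_1^2$ to (6). Since $Ht\le m$, we also have $H\|x\|_1^2\le\sqrt{Hm}\,\|x\|_1\|x\|_*$. Hence (6) becomes
$$\Big|\langle Bx,A[w]x\rangle-\sum_j\lambda_jx_j^2\Big|\le CL^3\sqrt H\,\|x\|_1\big(\|A[w]x\|_2+\Gamma\sqrt m\,\|x\|_*\big).$$

Now let $\|x\|_2=1$ and $\|x\|_1\le4\sqrt k$, and put $\lambda=\sum_j\lambda_jx_j^2\ge\gamma m$. If $c_0$ is small enough, (4) bounds the right side by $\frac18\gamma\sqrt m\,(\|A[w]x\|_2+\sqrt m)$. As $\gamma\le1$, it follows that
$$|\langle Bx,A[w]x\rangle-\lambda|\le\tfrac18\big(\sqrt\lambda\,\|A[w]x\|_2+\lambda\big).$$

For $w=1_{\mathcal T}$, this says that $\|Bx\|_2^2\le\frac98\lambda+\frac18\sqrt\lambda\,\|Bx\|_2$, and so $\|Bx\|_2\le\frac98\sqrt\lambda$. For $w=1$, Cauchy–Schwarz then gives
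$$\tfrac78\lambda\le\big(\tfrac98+\tfrac18\big)\sqrt\lambda\,\|A[1]x\|_2 .$$
Therefore $\|\Phi_{\mathcal C}x\|_2\ge\frac12\sqrt\gamma$, which is Property (W) with $\tau=2/\sqrt\gamma$. ∎

## VI. Recovery from $\Sigma\Delta$-quantized Legendre measurements

The one-stage method of [21], as adapted in [1, 2], assumes RIP for the first $\ell$ rows of the matrix. Property (W) for these rows is enough, and Theorem 1 provides it for all admissible $\ell$ at once.

Let $D$ be the $m\times m$ difference matrix. Write $D^r=U\Sigma V^T$, with the singular values in increasing order. As in [1], we measure with $UA$, where $A=\sqrt m\,\Phi_{p,m,n}$.

Suppose that a stable $r$th order $\Sigma\Delta$ quantizer with step $\delta$ returns $\mathbf q$. This means that $UAx-\mathbf q=D^ru$ with $\|u\|_\infty\le C_r\delta$. We reconstruct by
$$\hat x\in\arg\min\big\{\|z\|_1:\ \|D^{-r}(UAz-\mathbf q)\|_2\le C_r\delta\sqrt m\big\}.$$

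**Corollary 1.** *Let $0<\varepsilon<1$, and let $p$ be a nonexceptional prime in Theorem 1(a). Let $k\ge1$ be an integer, and suppose that $\ell=\lceil\max\{k^{1/(1-\varepsilon)},n^{0.53}\}\rceil\le m\le n$. Then*
$$\|\hat x-x\|_2\le C_{r,\varepsilon}\,\delta\Big(\frac m\ell\Big)^{-r+1/2}+\frac{\sigma_k(x)}{\sqrt k}.$$

*Proof.* Both $x$ and $\hat x$ are feasible, so $h=\hat x-x$ satisfies $\|\Sigma^{-1}Ah\|_2\le2C_r\delta\sqrt m$. The $\ell$th smallest singular value of $D^r$ is at most $C'_r(\ell/m)^r$ [12]. Keeping only the first $\ell$ coordinates, we obtain
$$\|\Phi_{p,\ell,n}h\|_2\le2C_rC'_r\,\delta\,(\ell/m)^{r-1/2}.$$
Since $k\le\ell^{1-\varepsilon}$, the result follows from Theorem 1(a) and (2). ∎

For $m=\lceil n^{3/4}\rceil$, the error rate $(m^{1/6})^{-r+1/2}$ is given in [1] for sparsity of order $m^{1/6}/\log n$. For the primes of Theorem 1(a), Corollary 1 gives the same rate up to sparsity $m^{5(1-\varepsilon)/6}$.
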